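# Sparse and low-rank regression with heteroskedastic errors and adversarial covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression from $n$ independent sources with unknown, unequal noise levels. An unknown set of $m$ sources is reliable: their noise has variance at most 1 and their covariates are well spread. The other sources have arbitrary covariate distributions and arbitrary symmetric unimodal noise. The parameter is a sparse vector or a low-rank matrix.

For $k$-sparse vectors in $\mathbb R^d$, we give a polynomial-time algorithm with error
$$\widetilde O\Big(\big(k^3n/m^4\big)^{1/6}+\sqrt{k\min(n,k^2)}\,/\,m\Big)$$
whenever this bound is at most 1. The first term is the minimax rate. The second is matched by a low-degree lower bound when $d\ge k^2$. The resulting computational threshold for $m$ has three regimes as $n$ grows: $\sqrt{kn}$, then a plateau at $k^{3/2}$, then $k^{3/4}n^{1/4}$. We prove analogous bounds for low-rank matrices. For unstructured vectors, the algorithm attains the minimax rate up to logarithmic factors.

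## 1 Introduction

Data pooled from many sources is uneven in two ways. Sources differ in how precisely they measure, and they differ in what they measure. A careful experiment may probe every direction of the parameter space with little noise, while a much larger body of cheap data probes some directions heavily and others hardly at all. With one observation per source, the learner cannot estimate the quality of each source separately.

The *subset-of-signals* model [Pensia et al., 2019, Liang and Yuan, 2020] captures the first kind of unevenness. It assumes only that $m$ of the $n$ noise variances are at most 1. For mean estimation, Compton and Valiant [2024] showed that $m\approx n^{1/4}$ is the threshold for sub-constant error, whereas the median needs $m\approx\sqrt n$.

Two recent papers treat regression in $\mathbb R^d$. Compton and Schramm [2026] reach the optimal threshold $m\approx d^{3/4}n^{1/4}$ in polynomial time. They require all covariates to be i.i.d., sub-Gaussian and independent of the noise. Chaudhary et al. [2026] allow both kinds of unevenness: their analysis of $L_1$ regression places no condition on the covariates of the noisy sources. It needs $m\gtrsim\sqrt{dn}$. They ask for efficient algorithms for sparse regression and low-rank matrix sensing whose guarantees depend on the intrinsic dimension.

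We answer this question with arbitrary covariates on the noisy sources. Statistically, the intrinsic dimension simply replaces $d$ in the optimal rate. Efficient algorithms pay an additional term, because noisy sources can use covariates that are almost orthogonal to the parameter and still look isotropic. We give an algorithm that limits the damage from such sources, and a lower bound indicating that the remaining cost is necessary.

### 1.1 Our Results

**Setup and Notation.** We observe independent pairs $(x_i,y_i)$, $i\in[n]$, with
$$y_i=\langle x_i,\beta^*\rangle+\epsilon_i,\qquad x_i\sim\mathcal D_i .$$
Given $x_i$, the noise $\epsilon_i$ is symmetric and unimodal about zero. Its law may depend on $i$ and on $x_i$. The main example is $\mathcal N(0,\sigma_i^2)$.

We know that $\|\beta^*\|\le B$, where $B\ge1$, and that $\beta^*$ lies in one of the three cones $\mathcal C$ below. Each comes with a set $\mathcal X$ of typical covariates, depending on a known $L\ge1$, and with two dimensions $s$ and $\bar s$.

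| $\mathcal C$ | $\mathcal X$ | $s$ | $\bar s$ |
|---|---|---|---|
| $\mathbb R^d$ | $\lVert x\rVert\le L\sqrt d$ | $d$ | $d$ |
| $k$-sparse vectors | $\lVert x\rVert_\infty\le L$ | $k$ | $\min(k^2,d)$ |
| $p\times p$ matrices of rank $\le k$, with $d=p^2$ | $\lVert x\rVert_{\rm op}\le L\sqrt p$ | $kp$ | $p^2$ |

**Subset of Signals model.** There is an unknown set $S$ of at least $m$ *good* indices. For $i\in S$, we have $\mathbb E[\epsilon_i^2\mid x_i]\le1$, and $\mathcal D_i$ is well spread with a known constant $c$ (Definition 3.1). The standard Gaussian qualifies with $L=O(\sqrt{\log 2d})$. For $i\notin S$, the distribution $\mathcal D_i$ and the noise level are arbitrary and may depend on $\beta^*$. Put
$$\varepsilon_{\rm stat}=\Big(\frac{s^3n}{m^4}\Big)^{1/6},\qquad \varepsilon_{\rm comp}=\frac{\sqrt{s\min(n,\bar s)}}{m},\qquad \Gamma=C\Big(L\log\frac{2ndB}{\delta}\Big)^{C},$$
where $\delta\in(0,1/2)$ and $C$ is a large constant depending only on $c$.

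**An Efficient Algorithm.** Our main result is the following.

**Theorem 1.1.** *In each of the three settings there is a polynomial-time algorithm, which is not told $m$, with the following guarantee. If $\varepsilon:=\Gamma(\varepsilon_{\rm stat}+\varepsilon_{\rm comp})\le1$, then $\|\widehat\beta-\beta^*\|\le\varepsilon$ with probability at least $1-\delta$.*

For sparse vectors with $d\ge k^2$, the number of good sources needed is as follows, up to logarithmic factors.

| Number of sources | $k\le n\le k^2$ | $k^2\le n\le k^3$ | $n\ge k^3$ |
|---|---|---|---|
| Threshold for $m$ | $\sqrt{kn}$ | $k^{3/2}$ | $k^{3/4}n^{1/4}$ |

For $\mathcal C=\mathbb R^d$, the term $\varepsilon_{\rm comp}$ is dominated by $\varepsilon_{\rm stat}$. We thus obtain the rate of Compton and Schramm [2026] with no assumption on $n-m$ of the covariates. In our scaling, the bound of Chaudhary et al. [2026] is $\widetilde O(\sqrt{dn}/m)$, which is larger by a factor $(n/m)^{1/3}$.

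**The Statistical Limit.** The first term is the minimax rate. The second arises only when limited running time is combined with adversarial covariates.

**Theorem 1.2.** *Theorem 1.1 holds with $\varepsilon:=\Gamma\varepsilon_{\rm stat}$ in either of the following cases:*

*(a) the running time is unrestricted;*

*(b) all $n$ distributions $\mathcal D_i$ are well spread, and each $\epsilon_i$ is independent of $x_i$.*

*Conversely, suppose $\varepsilon_{\rm stat}\le1$. Every estimator has error at least $\varepsilon_{\rm stat}/64$, with probability at least $1/12$, on some instance with Gaussian covariates and Gaussian noise.*

**A Computational Barrier.** We give evidence that the second term is necessary in the low-degree polynomial framework.

**Theorem 1.3** (Informal; see Theorem 4.1). *Consider $k$-sparse vectors with $d\ge k^2$, or matrices of bounded rank, with Gaussian noise. Where $\varepsilon_{\rm comp}$ is the dominant term, beating it by more than polylogarithmic factors would solve a testing problem on which polynomials of polylogarithmic degree fail. If $\varepsilon_{\rm comp}$ exceeds a polylogarithmic factor, this is true even of error $B/4$.*

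For matrices of rank $k$, the upper and lower bounds on the computational term differ by a factor $\sqrt k$.

## 2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and set $\operatorname{sign}(0)=0$. A symmetric unimodal law consists of a possible atom at zero and an even density that is nonincreasing on $(0,\infty)$.

Let $\Theta_0$ be the intersection of $\mathcal C-\mathcal C$ with the unit ball. Let $\Theta\supseteq\Theta_0$ be the unit ball, intersected in the sparse and low-rank settings with the $\ell_1$ or nuclear-norm ball of radius $\sqrt{2k}$. We use two standard results from online learning.

**Fact 2.1** [Shalev-Shwartz, 2012, Kakade et al., 2012]. *Let $\mathcal K$ be a compact convex subset of a $d'$-dimensional $\ell_1$, nuclear-norm or Euclidean ball of radius $a$, and let $\|\cdot\|_*$ be the dual norm. Given $G$, follow-the-regularized-leader chooses $w_i\in\mathcal K$ from $g_1,\dots,g_{i-1}$ so that, whenever $\sum_i\|g_i\|_*^2\le G^2$,*
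$$\sum_i\langle g_i,w-w_i\rangle\le O\big(aG\sqrt{\log 2d'}\big)\quad\text{for all }w\in\mathcal K .$$
*Each step solves one convex program over $\mathcal K$.*

**Fact 2.2** [Arora and Kale, 2016]. *Let $M_j$ be symmetric $d'\times d'$ matrices with $\eta\|M_j\|_{\rm op}\le1$. Let $Z_j$ be $\exp(-\eta\sum_{l<j}M_l)$ normalized to trace one. Then*
$$\sum_j\langle M_j-\eta M_j^2,Z_j\rangle\le\lambda_{\min}\Big(\sum_jM_j\Big)+\frac{\log d'}{\eta}.$$

We treat these updates as exact. Feasible approximations of inverse-polynomial accuracy change the bounds by at most an additive constant.

We call the algorithm of Fact 2.1 with $\mathcal K=\Theta$ *the learner*. There is a number $K\ge1$, with $K=O(sL^2\log 2d)$, such that $|\langle x,\theta\rangle|\le\sqrt K$ on $\mathcal X\times\Theta$ and the learner's iterates $\theta_i$ on inputs $\lambda_ix_i$ satisfy
$$\sum_i\lambda_i\langle x_i,\theta-\theta_i\rangle\le\sqrt K\qquad\text{whenever }\theta\in\Theta,\ x_i\in\mathcal X,\ \sum_i\lambda_i^2\le1. \tag{1}$$

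**Organization.** Section 3 presents the algorithm and Section 4 the computational barrier. Appendix A discusses further related work. Appendices B and C contain the remaining proofs.

## 3 The Screened Sign Estimator

We begin with the assumption on the good covariates.

**Definition 3.1** (Well-spread distributions). A distribution $\mathcal D$ is *well spread* with constant $c\in(0,1/2]$ if, for all unit vectors $u,v$,
$$\Pr_{x\sim\mathcal D}\big[x\in\mathcal X,\ |\langle x,u\rangle|\ge c,\ |\langle x,v\rangle|\ge c\big]\ge c .$$

**Remark.** After rescaling by $\sqrt d$, Chaudhary et al. [2026] assume $\|x\|\le\sqrt d$ and $\Pr[\langle x,u\rangle\ge c]\ge1/4$ for all unit $u$. If $1/4$ is replaced by any larger constant, a union bound gives Definition 3.1 for $\mathcal C=\mathbb R^d$, with a possibly smaller $c$. Our condition excludes some discrete designs, such as uniformly random sign vectors.

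The new component of the algorithm is a rule that decides which covariates to admit. Set $c_1=c^3/4$. For a finitely supported measure $\pi$ on $\mathbb R^d$, let
$$A(\pi)=\Big\{x:\int\min\big(\langle x,u\rangle^2,\|u\|^2\big)\,d\pi(u)\ge2c_1\int\|u\|^2\,d\pi(u)\Big\}.$$
Call a set *generous* if it contains some $A(\pi)$. For every $\Sigma\succeq0$, the spectral decomposition shows that $\{x:x^\top\Sigma x\ge2c_1\operatorname{tr}\Sigma\}$ is generous.

**Definition 3.2** (Screen). A *screen* is a deterministic rule that maps a budget $U$, a history $(\theta_l,x_l)_{l<j}$ and a point $\theta_j\in\Theta$ to a generous set $A_j$. It has *cost* $\kappa\ge1$ if, whenever $\kappa\le U\le n$ and $x_j\in A_j\cap\mathcal X$ for all $j\le U$,
$$c_1\sum_{j=1}^U\|\theta-\theta_j\|^2\le\sum_{j=1}^U\langle x_j,\theta-\theta_j\rangle^2+\sqrt{\kappa U}\qquad\text{for all }\theta\in\Theta_0. \tag{2}$$

In words, the admitted covariates cannot keep missing a structured error vector. Any screen yields an estimator. Below, $C_1$ is a large constant depending on $c$, and $C_2$ is large in terms of $c$ and $C_1$.

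**Theorem 3.3.** *Suppose we have a screen of cost $\kappa$. Let $J=\lceil\log_2(2Bn)\rceil$, $T=\lceil8\log(2J/\delta)\rceil$, $\mu=m/(2JT)$, $\ell=\log(eK)$, and*
$$\varepsilon_0=C_2\bigg[\Big(\frac{\ell^2K^3n}{\mu^4}\Big)^{1/6}+\frac{\sqrt{K\min(n,\kappa)}}{\mu}\bigg].$$
*If $\varepsilon_0\le1$ and $\mu\ge4\log(2JT/\delta)$, then Algorithm 2 has error at most $5\varepsilon_0$ with probability at least $1-\delta$.*

**The Algorithm.** A *blank* is the sample $(0,0)$. We first replace every sample with $x_i\notin\mathcal X$ by a blank. Algorithm 1 improves an estimate $b$ that is within distance $R$ of $\beta^*$.

> **Algorithm 1: Refine$(b,R)$**
>
> **Input:** a batch of samples, padded with blanks to size $2n$ and randomly ordered.
>
> Set $\rho=\min(R,1)$, $Q=48\ell\sqrt{Kn}/\rho$ and $U=\min\big(n+1,\lceil C_1(Q+\kappa)\rceil\big)$. Start a new learner and a new screen.
>
> **For** $i=1,\dots,n$:
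> 1. Get $\theta_i$ from the learner and then $A_i$ from the screen. If $U=n+1$, take $A_i=\mathbb R^d$.
> 2. Draw $\xi_i$ uniformly from $(0,1)$ and set the window $W_i=(8R/\rho)\min(1/\xi_i,\sqrt K)$.
> 3. Read $(x_i,y_i)$. Set $r_i=y_i-\langle x_i,b+R\theta_i\rangle$ and $\chi_i=\mathbf 1[x_i\in A_i,\ |r_i|\le W_i]$.
> 4. Give the learner the vector $\frac12\big(n^{-1/2}+\chi_iU^{-1/2}\big)\operatorname{sign}(r_i)\,x_i$.
> 5. If $\chi_i=1$, append $(\theta_i,x_i)$ to the screen's history.
> 6. If the history has length $U$, stop and return $b+R\bar\theta$, where $\bar\theta=\frac1U\sum_{j\le i}\chi_j\theta_j$.
>
> **Otherwise** return $b+R\bar\theta$, where $\bar\theta=\frac1n\sum_{i\le n}\theta_i$.

> **Algorithm 2**
>
> Assign the samples independently and uniformly to $JT$ batches. Set $b_0=0$ and $R_j=2^{-j}B$.
>
> **For** $j=0,\dots,J-1$: run Refine$(b_j,R_j)$ on $T$ unused batches. Pick an output that has more than half of the outputs within distance $R_j/6$, or any output if there is none. Let $b_{j+1}$ be a nearest point of $\mathcal C$ to it.
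>
> **Output:** $b_J$.

**Analysis Outline.** The starting point is a dichotomy of Compton and Valiant [2024], carried over to regression by Compton and Schramm [2026]. If few residuals lie in a window around zero, the good samples stand out among them. If many do, then the signs of all the residuals are informative.

The second half fails for adversarial covariates. Samples orthogonal to the current error can fill the window while saying nothing about that error. The screen restores the dichotomy. It always admits a constant fraction of the informative good samples (Lemma 3.4). If it admits many small residuals, then (2) forces the iterates to be close to the target. Both exits of Algorithm 1 therefore give a better estimate (Lemma 3.6). Lemma 3.7 constructs the screens.

**Lemma 3.4.** *If $\mathcal D$ is well spread, $A$ is generous and $v$ is a unit vector, then*
$$\Pr_{x\sim\mathcal D}\big[x\in A\cap\mathcal X,\ |\langle x,v\rangle|\ge c\big]\ge2c_1 .$$

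*Proof.* Let $A\supseteq A(\pi)$, and let $E$ be the event that $x\in\mathcal X$ and $|\langle x,v\rangle|\ge c$. If $\int\|u\|^2d\pi=0$, then $A=\mathbb R^d$ and the claim is immediate. Otherwise normalize this integral to 1, and put
$$\phi(x)=\int\min(\langle x,u\rangle^2,\|u\|^2)\,d\pi(u)\in[0,1].$$
Applying Definition 3.1 to each $u/\|u\|$ gives $\mathbb E[\phi\mathbf 1_E]\ge c^3=4c_1$. Since $\phi<2c_1$ outside $A$, we also have $\mathbb E[\phi\mathbf 1_E]\le2c_1+\Pr[E,\ x\in A]$. □

The next lemma collects what we need about the noise. It is proved in Appendix B.1.

**Lemma 3.5.** *Let $\epsilon$ be symmetric unimodal. For $w\in(0,\infty]$, put $\Phi_w(a)=\mathbb E\big[\operatorname{sign}(a+\epsilon)\mathbf 1[|a+\epsilon|\le w]\big]$. For all real $a$:*

1. *$a\,\Phi_w(a)\ge0$.*
2. *$a^2\Pr[|a+\epsilon|\le w]\le3w\,a\,\Phi_\infty(a)$ for finite $w$.*
3. *If $\mathbb E\epsilon^2\le1$ and $w\ge\max(8,2|a|)$, then $a\,\Phi_w(a)\ge\frac14|a|\min(|a|,1)$.*

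**Lemma 3.6.** *Suppose that $b\in\mathcal C$, $\|\beta^*-b\|\le R$, $\min(R,1)\ge\varepsilon_0$, and the batch has at least $\mu$ good indices. Then Refine$(b,R)$ returns a point within $R/12$ of $\beta^*$ with probability at least $3/4$.*

*Proof.* Let $\theta^*=(\beta^*-b)/R\in\Theta_0$, and write
$$e_i=\|\theta^*-\theta_i\|\le2,\qquad z_i=\langle x_i,\theta^*-\theta_i\rangle .$$
Then $r_i=Rz_i+\epsilon_i$ and $|z_i|\le2\sqrt K$. Let $\tau$ be the last step executed.

By *the past* at step $i$ we mean the indices and values of the earlier samples, together with the earlier windows. It determines $\theta_i$, $A_i$ and the event $\{\tau\ge i\}$. Given the past, the next index is uniform among the unread ones, and its sample has its original law. The window is independent of these, and satisfies
$$W_i\ge8,\qquad \mathbb EW_i\le\frac{8R\ell}{\rho},\qquad \Pr[W_i\ge2R|z|]\ge\min\Big(1,\frac4{|z|}\Big)\ \text{ for }|z|\le2\sqrt K. \tag{3}$$

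*Step 1: two bounds from the learner.* Since $\sum_{i\le\tau}\chi_i\le U$, the squares of the coefficients in line 4 sum to at most 1. By (1),
$$n^{-1/2}\sum_{i\le\tau}\operatorname{sign}(r_i)z_i+U^{-1/2}\sum_{i\le\tau}\chi_i\operatorname{sign}(r_i)z_i\le2\sqrt K .$$
Condition on the past, the current index, $x_i$ and $W_i$. The $i$-th terms of the two sums then have means
$$z_i\Phi_\infty(Rz_i)\qquad\text{and}\qquad\mathbf 1[x_i\in A_i]\,z_i\Phi_{W_i}(Rz_i),$$
where $\Phi$ refers to the conditional law of $\epsilon_i$. Both means are nonnegative by Lemma 3.5(1). Hence
$$\mathbb E\sum_{i\le\tau}\operatorname{sign}(r_i)z_i\le2\sqrt{Kn},\qquad \mathbb E\sum_{i\le\tau}\chi_i\operatorname{sign}(r_i)z_i\le2\sqrt{KU}. \tag{4}$$

*Step 2: the history fills.* Under the same conditioning, Lemma 3.5(2) bounds the mean of $\chi_iz_i^2$ by $(3W_i/R)\,z_i\Phi_\infty(Rz_i)$. By (3) and (4),
$$\mathbb E\sum_{i\le\tau}\chi_iz_i^2\le\frac{24\ell}{\rho}\cdot2\sqrt{Kn}=Q .$$
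Let $\mathcal E$ be the event that the algorithm stops in line 6. It can occur only if $U\le n$, and then $U\ge C_1(Q+\kappa)$. In that case, convexity and (2) give
$$\mathbb E\big[\|\bar\theta-\theta^*\|^2\mathbf 1_{\mathcal E}\big]\le\frac1U\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\le\tau}\chi_ie_i^2\Big]\le\frac{Q+\sqrt{\kappa U}}{c_1U}\le\frac{2}{c_1\sqrt{C_1}}. \tag{5}$$

*Step 3: the history does not fill.* Suppose the current index is good and $e_i>0$. By Lemma 3.4, with probability at least $2c_1$ we have $x_i\in A_i$ and $|z_i|\ge ce_i$. For such $x_i$, Lemma 3.5 and (3) give
$$\mathbb E_{W_i}\big[z_i\Phi_{W_i}(Rz_i)\big]\ge\tfrac14\min(|z_i|,4)\min(R|z_i|,1)\ge\tfrac14\rho c^2e_i^2,$$
where we used $ce_i\le1$. All other outcomes contribute nonnegatively.

Let $\mu_i$ be the number of unread good indices before step $i$. The current index is good with probability at least $\mu_i/(2n)$. The second bound in (4) therefore yields
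$$\frac{c_1c^2\rho\mu}{16}\;\mathbb E\Big[\frac1n\sum_{i\le\tau}e_i^2\,\mathbf 1[\mu_i\ge\mu/4]\Big]\le2\sqrt{KU}.$$
Every $\mu_i$ is at least the number of good indices in the last $n$ positions. By Hoeffding's inequality for sampling without replacement, this number is below $\mu/4$ with probability at most $e^{-\mu/8}$. Outside $\mathcal E$ we have $\tau=n$, so convexity gives
$$\mathbb E\big[\|\bar\theta-\theta^*\|^2\mathbf 1_{\mathcal E^c}\big]\le\frac{32}{c_1c^2}\cdot\frac{\sqrt{KU}}{\rho\mu}+4e^{-\mu/8}. \tag{6}$$

*Step 4: the constants.* We have $U\le2C_1(Q+\min(n,\kappa))$. Since $\rho\ge\varepsilon_0$, substituting the value of $Q$ gives
$$\frac{\sqrt{KU}}{\rho\mu}\le\sqrt{2C_1}\,\big(\sqrt{48}\,C_2^{-3/2}+C_2^{-1}\big).$$
Also $\varepsilon_0\le1$ forces $\mu\ge C_2$. Choose $C_1$ and then $C_2$ so that (5) and (6) sum to at most $1/600$. By Markov's inequality, $\Pr[\|\bar\theta-\theta^*\|>1/12]<1/4$. □

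It remains to build screens. Each one keeps a weighting of possible error vectors and admits the covariates that are not nearly orthogonal to them. It then shifts weight towards the vectors that the admitted covariates miss.

**Lemma 3.7.** *The following screens exist:*

*(a) in every setting, a polynomial-time screen of cost $32L^2d\log(d+1)$;*

*(b) in the sparse setting, a polynomial-time screen of cost $O(k^2L^4\log2d)$;*

*(c) in every setting, a screen of cost $O(s\log(2ndL))$, with no bound on its running time.*

*Proof.* Each screen defines positive semidefinite matrices $P_j$, depending on $\theta_j$, and $Y_j(x)$, depending on $\theta_j$ and $x$. It sets $M_j=Y_j(x_j)-c_1P_j$, computes $Z_j\succeq0$ from $M_1,\dots,M_{j-1}$, and uses
$$A_j=\{x:\langle Y_j(x),Z_j\rangle\ge2c_1\langle P_j,Z_j\rangle\}.$$

We first record a consequence of Fact 2.2. Suppose that $Y_j(x_j)$ and $c_1P_j$ are $d'\times d'$ matrices of operator norm at most $2\Lambda$. Choose $Z_j$ as in Fact 2.2 with $\eta=1/(16\Lambda)$. Then
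$$M_j^2\preceq2Y_j(x_j)^2+2c_1^2P_j^2\preceq4\Lambda\big(Y_j(x_j)+c_1P_j\big).$$
So $M_j-\eta M_j^2\succeq\frac34Y_j(x_j)-\frac54c_1P_j$, which has nonnegative inner product with $Z_j$ when $x_j\in A_j$. Therefore
$$\lambda_{\min}\Big(\sum_jM_j\Big)\ge-16\Lambda\log d'. \tag{7}$$

(a) Let $H_j=[\,I,\ -\theta_j\,]\in\mathbb R^{d\times(d+1)}$, and put
$$P_j=H_j^\top H_j,\qquad Y_j(x)=H_j^\top xx^\top H_j .$$
With $\Sigma=H_jZ_jH_j^\top$, we have $A_j=\{x:x^\top\Sigma x\ge2c_1\operatorname{tr}\Sigma\}$, which is generous. Since $\|H_j\|_{\rm op}^2\le2$ and $\|x\|^2\le L^2d$ on $\mathcal X$, inequality (7) holds with $\Lambda=L^2d$.

For $\theta\in\Theta_0$, the vector $w=(\theta,1)$ has $\|w\|^2\le2$ and $H_jw=\theta-\theta_j$. Thus
$$w^\top M_jw=\langle x_j,\theta-\theta_j\rangle^2-c_1\|\theta-\theta_j\|^2. \tag{8}$$
Summing over $j$ and applying (7) gives (2), because $\kappa\le\sqrt{\kappa U}$.

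(b) Use the same definitions with $H_j=[\,I,\ -\theta_j/\sqrt{2k}\,]$. Choose $Z_j$ by Fact 2.1, with $g_j=-M_j$ and
$$\mathcal K=\Big\{Z\succeq0:\sum_{a,a'}|Z_{aa'}|\le8k\Big\}.$$
We have $\|H_j^\top x\|_\infty\le L$ on $\mathcal X$, and the entries of $P_j$ have absolute value at most 1. Those of $M_j$ therefore have absolute value at most $2L^2$.

For $\theta\in\Theta_0$, the vector $w=(\theta,\sqrt{2k})$ satisfies (8), and $ww^\top\in\mathcal K$. Since $\langle M_j,Z_j\rangle\ge0$ when $x_j\in A_j$,
$$0\le\sum_j\langle M_j,Z_j\rangle\le\sum_jw^\top M_jw+O\big(kL^2\sqrt{U\log2d}\big).$$
This is (2).

(c) Let $\mathcal V\subseteq\Theta_0$ be a net of radius $1/(8nL\sqrt d)$. We can take $\log|\mathcal V|=O(s\log(2ndL))$, by a volume bound on each support or, for matrices, by Candès and Plan [2011, Lemma 3.1]. Let $P_j$ and $Y_j(x)$ be diagonal matrices indexed by $\theta\in\mathcal V$, with entries
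$$\|\theta-\theta_j\|^2\qquad\text{and}\qquad\min\big(\langle x,\theta-\theta_j\rangle^2,\|\theta-\theta_j\|^2\big).$$
Choose $Z_j$ as for (7), with $\Lambda=2$. Then $A_j=A(\pi)$, where $\pi$ gives $\theta-\theta_j$ the weight $(Z_j)_{\theta\theta}$.

By (7), every diagonal entry of $\sum_jM_j$ is at least $-32\log|\mathcal V|$. Both displayed entries are $4L\sqrt d$-Lipschitz in $\theta$ on the unit ball. Passing from the net to all of $\Theta_0$ therefore loses at most 1 in the sum, and (2) follows. □

Iterating Lemma 3.6 proves Theorem 3.3. The details, and the deduction of Theorem 1.1 and the upper bounds of Theorem 1.2, are in Appendix B.

## 4 A Barrier for Efficient Algorithms

For distributions $\mathbb P_0,\mathbb P_1$ on samples, define
$$\mathrm{Adv}_D=\sup_f\frac{\mathbb E_1f}{\sqrt{\mathbb E_0f^2}} .$$
Here $f$ ranges over polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the responses. If $\mathrm{Adv}_D=1+o(1)$, then $|\mathbb E_1f-\mathbb E_0f|=o(\sqrt{\operatorname{Var}_0f})$ for all such $f$.

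**Theorem 4.1.** *Let $q=k$ in the sparse setting with $d\ge k^2$, and $q=p$ in the low-rank setting. Fix an integer $D\ge1$ and let $N=\min(n,\lfloor q^2/(32D^2)\rfloor)$. Suppose that $1\le m\le N/32$, and that $t\in(0,B]$ satisfies*
$$\min(t,1)\le\frac{\sqrt{qN/D}}{32\,m}.$$
*Then there are distributions $\mathbb P_0,\mathbb P_1$ on $2N$ samples with the following properties.*

1. *$\mathrm{Adv}_D^2\le1+9/D$.*
2. *Suppose an estimator has error at most $t/4$, with probability at least $0.9$, on every instance with Gaussian noise and standard Gaussian good covariates. Then one call to it, plus polynomial time, gives a test that accepts with probability $O(1/N)$ under $\mathbb P_0$ and at least $0.85-O(1/N)$ under $\mathbb P_1$.*

**Remarks.** Take $D=\lceil\log^2(nd)\rceil$. The permitted $t$ is then $\sqrt{q\min(n,q^2)}/m$ up to logarithmic factors. This equals $\varepsilon_{\rm comp}$ for sparse vectors and $\varepsilon_{\rm comp}/\sqrt k$ for rank $k$. When the right-hand side of the condition reaches 1, we may take $t=B$.

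The restriction on $m$ loses nothing. If $m>N/32$, then $\sqrt{qN}/m\le6\,\varepsilon_{\rm stat}$, so the statistical term already dominates.

Theorem 4.1 is unconditional. Reading it as hardness for all polynomial-time algorithms relies on the low-degree heuristic [Kunisky et al., 2019], which is not a theorem.

**The Construction.** Draw a random unit vector $v\in\mathcal C$ as follows.

- In the sparse setting, fix $k$ disjoint blocks of $k$ coordinates. In each block, set one uniformly random coordinate to $\pm1/\sqrt k$ with a random sign.
- In the low-rank setting, let $v=uw^\top/p$ for independent uniform $u,w\in\{\pm1\}^p$.

Let $\alpha=8m/N\le1/4$. Under $\mathbb P_1$, each sample independently takes $\nu=1$ with probability $\alpha$ and $\nu=\alpha$ otherwise. Then
$$x\sim\mathcal N\big(0,I-(1-\nu)vv^\top\big),\qquad y=\langle x,tv\rangle+\mathcal N\big(0,1+(1-\nu)t^2\big).$$
Under $\mathbb P_0$, the variables $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1+t^2)$ are independent.

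**Proof Overview.** Samples with $\nu=1$ are good. The others are nearly orthogonal to $\beta^*=tv$, and their extra noise gives $y$ the same law as for a good sample. The hidden direction shows up through a weak correlation between $x$ and $y$, and through the reduced variance of $x$ along $v$. The condition on $t$ hides the first effect, and the condition on $N$ hides the second from low-degree polynomials. Appendix C gives the calculation and also proves the statistical lower bound.

## Conclusion and Future Directions

The $n^{1/4}$ threshold of heteroskedastic mean estimation extends to sparse and low-rank regression, even when the noisy sources choose their covariates adversarially. Efficient algorithms pay an additional term, set by the cost of screening covariates. For sparse vectors with $d\ge k^2$, and for bounded rank, this term matches the low-degree bound up to logarithmic factors.

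Several questions remain. Our computational bounds do not match for growing rank or for $d<k^2$. We do not know whether a one-direction small-ball condition can replace Definition 3.1. Finally, our analysis uses independence across sources, and the threshold may change if the adversary can first inspect the good covariates.

## A Additional Related Work

The algorithmic study of estimation from one sample per unknown variance goes back to Chierichetti et al. [2014]. For sparse regression with oblivious noise, d'Orsi et al. [2021] obtain error $O(\sqrt{kn\log d}/m)$. They do not need unimodality, but they impose conditions on the whole design.

Semi-random sparse recovery and matrix sensing [Kelner et al., 2023, Gao and Cheng, 2023] allow an adversary to append arbitrary measurements to a good design. Those guarantees need the appended measurements to be accurate, whereas here their noise is unbounded.

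**Prior work and direct comparisons.** The closest results are those of Chaudhary et al. [2026] and Compton and Schramm [2026]. Our theorem improves the rate of the first, removes the second's assumptions on the noisy sources' covariates, and covers structured parameters.

It does not contain either result entirely. Definition 3.1 excludes some designs that they allow, and the $L_1$ estimator needs no bound $B$. Compton and Schramm also give evidence of hardness below $d^{3/4}n^{1/4}$. Our barrier lies above the statistical threshold $s^{3/4}n^{1/4}$, and by Theorem 1.2(b) it disappears for i.i.d. Gaussian covariates independent of the noise.

**Sources of the techniques.** The windowed sign statistic is that of Compton and Schramm [2026]. Online optimization with residual signs was used by Diakonikolas et al. [2023]. Restarts and median-based amplification are standard [Agarwal et al., 2012, Hsu and Sabato, 2016]. The screens combine mistake-driven updates in the style of Littlestone [1988] with, in the sparse case, the relaxation of d'Aspremont et al. [2007].

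Hiding a low-variance sparse direction is an established source of hardness [Ding et al., 2021, Kelner et al., 2024, Buhai et al., 2024]. Our Hermite calculation follows the pattern of Mao and Wein [2021]. The two-variance mixture in Appendix C.2 follows Liang and Yuan [2020], and Compton and Schramm [2026] prove a statistical lower bound of this order for unstructured regression.

## B Technical Lemmas for Section 3

### B.1 Proof of Lemma 3.5

By symmetry assume $a>0$. Let $f$ be the density part of the law of $\epsilon$, and let $F(t)=\Pr[|\epsilon|\le t]$. Then $F$ is concave and nonnegative on $[0,\infty)$, so $F(t)/t$ is nonincreasing. Also $\Phi_\infty(a)=F(a)$.

(1) Since $|r-a|\le r+a$ for $r\ge0$,
$$\Phi_w(a)=\Pr[\epsilon=0]\,\mathbf 1[a\le w]+\int_0^w\big(f(r-a)-f(r+a)\big)\,dr\ge0 .$$

(2) If $a\le2w$, then $\Pr[|a+\epsilon|\le w]\le F(3w)\le3wF(a)/a$. If $a>2w$, the probability is at most $2wf(a/2)\le2wF(a/2)/a\le2wF(a)/a$.

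(3) Since $w\ge2a$, symmetry gives
$$\Phi_w(a)=F(a)-\Pr[w-a<\epsilon\le w+a].$$
Chebyshev's inequality gives $F(2)\ge3/4$, so $F(a)\ge\frac38\min(a,1)$. Since $w-a\ge4$, the subtracted term is at most $\Pr[\epsilon>4]\le1/32$. It is also at most $2af(4)\le a\Pr[\epsilon>2]\le a/8$. Hence $\Phi_w(a)\ge\frac14\min(a,1)$. □

### B.2 Proof of Theorem 3.3

The number of good indices in a batch is binomial with mean at least $2\mu$. By a Chernoff bound, all batches have at least $\mu$ good indices, except with probability $JTe^{-\mu/4}\le\delta/2$. Fix such an assignment. The batches are then independent.

Suppose $R_j\ge\varepsilon_0$ and $\|b_j-\beta^*\|\le R_j$. By Lemma 3.6 and Hoeffding's inequality, more than half of the $T$ outputs are within $R_j/12$ of $\beta^*$, except with probability $e^{-T/8}\le\delta/(2J)$.

In that case an output satisfying the selection rule exists. Any such output is within $R_j/6$ of an accurate one, and hence within $R_j/4$ of $\beta^*$. Projection onto $\mathcal C$ at most doubles the distance to any point of $\mathcal C$, so $\|b_{j+1}-\beta^*\|\le R_{j+1}$.

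Let $j^*$ be the first index with $R_{j^*}<\varepsilon_0$. We have $j^*\le J$, because $R_J<1/n\le\varepsilon_0$. By induction, $\|b_{j^*}-\beta^*\|\le R_{j^*}$ with overall probability at least $1-\delta$.

Every output of Refine$(b_j,R_j)$ lies within $R_j$ of $b_j\in\mathcal C$, so $\|b_{j+1}-b_j\|\le2R_j$ always. The remaining stages thus move the estimate by at most $4R_{j^*}$, and the final error is at most $5\varepsilon_0$. □

### B.3 Proofs of Theorem 1.1 and the Upper Bounds in Theorem 1.2

Since $n\ge m$, we have $\varepsilon_{\rm stat}\ge\sqrt{s/m}$. So $\Gamma\varepsilon_{\rm stat}\le1$ implies $m\ge\Gamma^2$, which gives the condition on $\mu$ in Theorem 3.3.

For Theorem 1.1, use the cheaper of the available screens (a) and (b). Then $K$ and $\kappa$ are bounded by $s$ and $\bar s$ respectively, up to powers of $L$ and logarithmic factors. Hence $5\varepsilon_0\le\varepsilon$. Projection onto $\mathcal C$ is hard thresholding or a truncated singular value decomposition, so the running time is polynomial.

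For Theorem 1.2(a), use screen (c). Up to the same factors, the second term of $\varepsilon_0$ is at most $s/m\le\varepsilon_{\rm stat}^2\le\varepsilon_{\rm stat}$.

For Theorem 1.2(b), take $\kappa=1$ and replace the screen by the fixed set $A_i=\mathbb R^d\setminus\{0\}$. This set satisfies the conclusion of Lemma 3.4 by Definition 3.1. The only other use of the screen is in (5). It therefore suffices to prove that, given the past and the current index,
$$\mathbb E[\chi_iz_i^2]\ge c_1e_i^2\,\mathbb E\chi_i .$$

Blanks have $\chi_i=0$. For an original index, let $F(t)=\Pr[|\epsilon_i|\le t]$, which now does not depend on $x_i$. Unimodality gives $\mathbb E\chi_i\le\mathbb EF(W_i)$.

When $w\ge2|a|$, we have $\Pr[|a+\epsilon_i|\le w]\ge F(w/2)\ge F(w)/2$. Increasing functions of $W_i$ are positively correlated. So by (3), for nonzero $x_i\in\mathcal X$,
$$z_i^2\,\mathbb E[\chi_i\mid x_i]\ge\tfrac12\min(z_i^2,4|z_i|)\,\mathbb EF(W_i).$$
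If $e_i>0$, then with probability at least $c$ we have $x_i\in\mathcal X$ and $|z_i|\ge ce_i$. Hence $\mathbb E[\chi_iz_i^2]\ge\frac12c^3e_i^2\,\mathbb E\chi_i$, as required. □

## C Analysis of the Lower Bounds

### C.1 Proof of Theorem 4.1

**Overlap of the hidden directions.** For independent copies $v,v'$ and integers $j\ge1$,
$$\mathbb E|\langle v,v'\rangle|^j\le(j/q)^j. \tag{9}$$
In the sparse setting, $k|\langle v,v'\rangle|$ is at most a $\mathrm{Bin}(k,1/k)$ variable. Its factorial moments are at most 1, so its $j$-th moment is at most the number of partitions of $[j]$, which is at most $j^j$.

In the low-rank setting, $p^2\langle v,v'\rangle$ is a product of two independent sums of $p$ random signs. By Khintchine's inequality, each has $j$-th absolute moment at most $(jp)^{j/2}$.

**One sample.** Let $h_j$ be the orthonormal Hermite polynomials, so that $e^{az-a^2/2}=\sum_ja^jh_j(z)/\sqrt{j!}$. Put
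$$z=\langle x,v\rangle,\qquad \tilde y=\frac{y}{\sqrt{1+t^2}},\qquad \varrho=\frac{t}{\sqrt{1+t^2}}\le\min(t,1).$$
Under $\mathbb P_1$, the variable $\tilde y$ is standard normal and independent of $(v,\nu)$. Given $\tilde y$ and $\nu$, we have $z\sim\mathcal N(\nu\varrho\tilde y,\ \nu-\nu^2\varrho^2)$. Thus
$$\mathbb E\big[e^{az-a^2/2}\mid y,\nu\big]=e^{a\nu\varrho\tilde y-(a\nu\varrho)^2/2}\,e^{-(1-\nu)a^2/2}.$$
Comparing coefficients,
$$\mathbb E[h_j(z)\mid y,\nu]=\sum_{l=0}^j\binom jl^{1/2}(\nu\varrho)^l(1-\nu)^{(j-l)/2}\,h_{j-l}(0)\,h_l(\tilde y).$$
Since $h_l(0)^2\le1$ for all $l$, the second moment of this function of $y$ is at most $(1-\nu+\nu^2\varrho^2)^j\le1$.

Define $\gamma_j=\mathbb E\big[\mathbb E[h_j(z)\mid y]^2\big]$. Averaging over $\nu$, we obtain
$$\gamma_0=1,\qquad\gamma_1=\varrho^2(\mathbb E\nu)^2\le4\alpha^2\varrho^2,\qquad\gamma_j\le1\ \text{ for all }j. \tag{10}$$

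**Part 1.** The responses have the same law under $\mathbb P_0$ and $\mathbb P_1$. Expand $f$ in multivariate Hermite polynomials of the covariates. Cauchy–Schwarz shows that $\mathrm{Adv}_D^2$ is the sum of $\mathbb E\big[\mathbb E_1[h\mid y_1,\dots,y_{2N}]^2\big]$ over all such polynomials $h$ of degree at most $D$.

The component of $x$ orthogonal to $v$ is standard Gaussian and independent of $(z,y)$. For a multi-index $a$ of total degree $j$, the generating function therefore gives
$$\mathbb E[h_a(x)\mid v,z,y]=\binom ja^{1/2}v^a\,h_j(z).$$
Now use independence of the samples given $v$, together with $\sum_{|a|=j}\binom jav^av'^a=\langle v,v'\rangle^j$. We get
$$\mathrm{Adv}_D^2=\sum_{j=0}^D\omega_j\,\mathbb E\langle v,v'\rangle^j,\qquad\text{where}\quad\sum_j\omega_j\zeta^j=\Big(\sum_j\gamma_j\zeta^j\Big)^{2N}.$$

Take $\zeta=2D/q$. The choice of $N$ gives $8N\zeta^2\le1$, and in particular $\zeta\le1/2$. The condition on $t$ gives $2N\gamma_1\zeta\le1$. By (10),
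$$\Big(\sum_j\gamma_j\zeta^j\Big)^{2N}\le\exp\big(2N\gamma_1\zeta+4N\zeta^2\big)\le e^{3/2}.$$
All $\omega_j$ are nonnegative, so $\omega_j\le e^{3/2}\zeta^{-j}$. With (9),
$$\mathrm{Adv}_D^2-1\le e^{3/2}\sum_{j=1}^D\Big(\frac j{2D}\Big)^j\le\frac{e^{3/2}}{2D}\sum_{j\ge1}j\,2^{1-j}\le\frac9D .$$

**Part 2.** Run the estimator on the first $N$ samples, padded with $n-N$ blanks. Let $\hat v=\widehat\beta/\|\widehat\beta\|$, or any unit vector if $\widehat\beta=0$. Accept if the average of $\langle\hat v,x_i\rangle^2$ over the other $N$ samples is below $3/4$.

Under $\mathbb P_0$, this average has mean 1 and variance $2/N$. The test accepts with probability $O(1/N)$.

Under $\mathbb P_1$, the number of good samples among the first $N$ is binomial with mean $8m$. It is at least $m$, except with probability $e^{-3}$. Given $v$ and any such values of $\nu$, the input is a valid instance with $\beta^*=tv$. So with probability at least $0.85$ we have $\|\widehat\beta-tv\|\le t/4$.

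On that event, the component of $\hat v$ orthogonal to $v$ has norm at most $1/4$. The average then has conditional mean at most $2\alpha+1/16\le9/16$ and conditional variance at most $3/N$. Chebyshev's inequality completes the proof. □

### C.2 Proof of the Lower Bound in Theorem 1.2

The cone $\mathcal C$ contains a coordinate subspace of dimension $s$. For matrices, take those supported on the first $k$ rows. Set
$$\alpha=\min(1,8m/n),\qquad\sigma=\alpha^{-2/3},\qquad\lambda=(32n\alpha^{4/3})^{-1/2}.$$
Draw $\beta^*$ uniformly from $\{\pm\lambda\}^s$ in that subspace. Then $\|\beta^*\|\le\varepsilon_{\rm stat}\le B$. Let all covariates be standard Gaussian. Let the noise be independent of them, with density $f=\alpha\varphi_1+(1-\alpha)\varphi_\sigma$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density.

The Fisher information $I=\int f'^2/f$ is at most $8\alpha^{4/3}$. Indeed, if $\alpha\ge1/2$, convexity gives $I\le1$. Otherwise $f\ge\varphi_\sigma/2$ and $\varphi_1\le\sigma\varphi_\sigma$, so
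$$I\le4\alpha^2\int\frac{\varphi_1'^2}{\varphi_\sigma}+4\int\frac{\varphi_\sigma'^2}{\varphi_\sigma}\le4\alpha^2\sigma+\frac4{\sigma^2}=8\alpha^{4/3}.$$

By Cauchy–Schwarz, $\int\big(\sqrt{f(\cdot-a)}-\sqrt f\big)^2\le a^2I/4$. Flipping one sign of $\beta^*$ shifts each response by $2\lambda$ times a standard normal coordinate of its covariate. Squared Hellinger distance is subadditive over independent samples, so the two data distributions have total variation distance at most $\sqrt{n\lambda^2I}\le1/2$.

Any estimator therefore gets each sign wrong with probability at least $1/4$. It follows that, with probability at least $1/7$, at least $s/8$ signs are wrong. Its error is then at least $\lambda\sqrt{s/8}\ge\varepsilon_{\rm stat}/64$.

Finally, reveal which mixture component generated each noise variable. At least $m$ of them come from $\varphi_1$, except with probability $e^{-3}$. Since $1/7-e^{-3}>1/12$, some fixed $\beta^*$ and some fixed variances with at least $m$ good indices make the estimator fail with probability at least $1/12$. □
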